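# Efficiency of Cumulant Matching for Tempered Stable Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** With optimal weights, matching $p$ cumulants of a tempered stable law attains the Cramér–Rao bound in the limit $p\to\infty$. We determine how quickly. For the classical and the normal tempered stable distribution we find the exact asymptotics of the Fisher information that is lost. In the finite variation case the loss decays more slowly than every power of $p$, and its leading term concerns the drift alone. In the infinite variation case it decays like a power of $p$, whose exponent is set by the complex zero or singularity of the density closest to the real axis. For the tempered stable subordinator the logarithm of the loss has exact order $-p^{\alpha/(1+\alpha)}$. The number of cumulants needed for efficiency $1-\varepsilon$ is thus superpolynomial, polynomial or polylogarithmic in $1/\varepsilon$, respectively.

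***Keywords:*** Tempered stable distributions; Generalized method of moments; Fisher information; Weighted polynomial approximation

*2020 Mathematics Subject Classification:* 62F12; 60E07; 41A10; 30H10

## 1 Introduction

We ask how many cumulants are needed to estimate a tempered stable law almost as precisely as by maximum likelihood. These laws have explicit cumulants but, in general, no explicit density, which makes the question a practical one.

Küchler & Tappe (2013) fit tempered stable laws by matching as many cumulants as there are parameters. Massing (2023) allows any number $p$ of conditions, calls the result the generalized method of cumulants (GMC), and shows local identification. In his simulations the GMC is usable for the tempered stable subordinator (TSS). For the classical tempered stable (CTS) distribution it fails with six, seven and eight conditions. He also studies the normal tempered stable (NTS) distribution, but not by the GMC. He does not examine how much can be gained by increasing $p$.

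It is classical that the information in $p$ moments comes from projecting the score on polynomials, and that it increases to the Fisher information when polynomials are dense. See Fintushal (1975), Kagan (1976), Jarrett (1984) and Carrasco & Florens (2014). Balanov et al. (2026) bound the gap in Gaussian latent variable models, for fixed $p$ and vanishing signal.

The closest mathematical work concerns polynomial approximation with the weight $e^{-|x|}$. Freud et al. (1978), Lubinsky (2006) and Bizeul & Klartag (2025) obtain logarithmic rates over smoothness classes, Koehler & Wu (2025) give upper bounds for band-limited functions, and Kriecherbauer & McLaughlin (1999) give asymptotics of the orthogonal polynomials. We borrow from Bizeul & Klartag the idea of mapping a strip in the Fourier variable onto the disc. Half-line weights resembling the TSS density are studied by Mastroianni & Notarangelo (2014). Our problem requires the exact error for one particular function and a weight that is not explicit. To our knowledge, no rate was known for any tempered stable family.

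We make three contributions. First, for two-sided laws of finite variation, we show that the lost information is asymptotically the part carried by frequencies above an explicit threshold $T_p\asymp\log p$. Second, for infinite variation, we express it through the complex singularities of the score. Both results include the leading constant. Third, we give bounds of matching exponential order for the TSS. The CTS law with $\alpha=1$ is not treated.

Section 2 introduces the distributions and Section 3 the estimator. Section 4 states the results, Section 5 evaluates them at Massing's parameter values, and Section 6 concludes. The appendix contains the proofs.

## 2 Tempered stable distributions

We use the parametrization of Massing (2023). Write $f$ for the density, $\hat g(t)=\int e^{itx}g(x)\,dx$ for the Fourier transform, and $\varphi=\hat f$.

### 2.1 Tempered stable subordinator

The TSS law has parameter $\theta=(\alpha,\delta,\lambda)\in(0,1)\times(0,\infty)^2$ and
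$$\log\varphi(t)=\delta\Gamma(-\alpha)\big((\lambda-it)^\alpha-\lambda^\alpha\big).$$
Its density is proportional to $e^{-\lambda y}$ times a positive stable density.

### 2.2 Classical and normal tempered stable distributions

The CTS law has $\theta=(\alpha,\delta_+,\delta_-,\lambda_+,\lambda_-,\mu)$ with $\alpha\in(0,2)\setminus\{1\}$ and $\delta_\pm,\lambda_\pm>0$. With $b=\mu-\Gamma(1-\alpha)(\delta_+\lambda_+^{\alpha-1}-\delta_-\lambda_-^{\alpha-1})$,
$$\log\varphi(t)=ibt+\Gamma(-\alpha)\sum_\pm\delta_\pm\big((\lambda_\pm\mp it)^\alpha-\lambda_\pm^\alpha\big).$$

The NTS law has $\theta=(\alpha,\beta,\delta,\lambda,\mu)$ with $\alpha\in(0,1)$ and $\delta,\lambda>0$. With $b=\mu$,
$$\log\varphi(t)=ibt+\delta\Gamma(-\alpha)\big((\lambda-i\beta t+t^2/2)^\alpha-\lambda^\alpha\big).$$
Here we put $\lambda_\pm=\sqrt{\beta^2+2\lambda}\mp\beta$. The case $\alpha=1/2$ is the normal inverse Gaussian (NIG) law.

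Both families have smooth, bounded, strictly positive densities. As $t\to+\infty$,
$$\log\varphi(t)=ibt-At^Y+d+O(t^{Y-1}),\qquad a:=\operatorname{Re}A>0, \tag{1}$$
with the following constants.

| | $Y$ | $A$ | $d$ |
|---|---|---|---|
| CTS | $\alpha$ | $-\Gamma(-\alpha)(\delta_+e^{-i\pi\alpha/2}+\delta_-e^{i\pi\alpha/2})$ | $-\Gamma(-\alpha)(\delta_+\lambda_+^\alpha+\delta_-\lambda_-^\alpha)$ |
| NTS | $2\alpha$ | $-\Gamma(-\alpha)\delta\,2^{-\alpha}$ | $-\Gamma(-\alpha)\delta\lambda^\alpha$ |

The associated Lévy process has finite variation exactly when $Y<1$, and $b$ is then its drift. Define
$$\sigma=\frac{\lambda_++\lambda_-}{2\pi},\qquad \omega=\frac{\pi\lambda_-}{\lambda_++\lambda_-},\qquad T_p=\sigma\log(2p\sin\omega).$$

## 3 Estimation method

Let $X_1,\dots,X_n$ be i.i.d. with parameter $\theta_0$ in the interior of a compact parameter set $\Theta$. All quantities are evaluated at $\theta_0$, and $\nabla$ is the gradient in $\theta$. The score is $s=\nabla f/f$ and the Fisher information is $I=\mathbb E[ss']$.

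Matching $p$ cumulants is equivalent to matching $\mathbf m(\theta)=\mathbb E_\theta(X,\dots,X^p)'$. The GMC estimator minimizes $(\hat{\mathbf m}-\mathbf m(\theta))'\hat\Omega^{-1}(\hat{\mathbf m}-\mathbf m(\theta))$ over $\Theta$. Here $\hat{\mathbf m}$ is the vector of sample moments and $\hat\Omega$ consistently estimates $\Omega=\operatorname{Cov}(X,\dots,X^p)$. No other weighting gives a smaller asymptotic variance (Hansen 1982). With $G$ the Jacobian of $\mathbf m$, put
$$I_p=G'\Omega^{-1}G,\qquad \Delta_p=I-I_p .$$

Let $\|\cdot\|$ be the norm of $L^2(f)$, let $\Pi_p$ be the orthogonal projection on polynomials of degree at most $p$, and let $E_p(u)=\|u-\Pi_pu\|$. The following facts are standard.

**Proposition 1.** *For every sufficiently large fixed $p$, the GMC estimator is consistent and $n^{1/2}(\hat\theta_n-\theta_0)\to N(0,I_p^{-1})$ in law. Moreover, $v'\Delta_pv=E_p(v's)^2\to0$ as $p\to\infty$, for every $v$.*

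The excess variance is $I_p^{-1}-I^{-1}=I^{-1}\Delta_pI^{-1}+O((\operatorname{tr}\Delta_p)^2)$, so it suffices to study $\Delta_p$.

## 4 Asymptotic results

All limits are for $p\to\infty$. We begin with finite variation.

**Theorem 1.** *Consider a CTS or NTS law with $Y<1$. If $v'\nabla b$, $v'\nabla A$ and $v'\nabla Y$ are not all zero, then*
$$v'\Delta_pv\sim\frac1{2\pi f(b)}\int_{|t|>T_p}|v'\nabla\varphi(t)|^2\,dt. \tag{2}$$
*In particular,*
$$\Delta_p=\frac{e^{2d}}{2\pi aYf(b)}\,T_p^{3-Y}e^{-2aT_p^Y}\big(\nabla b\,\nabla b'+o(1)\big). \tag{3}$$

Thus $p^\epsilon\operatorname{tr}\Delta_p\to\infty$ for every $\epsilon>0$. The leading term has rank one, and the drift is asymptotically the least efficiently estimated function of $\theta$.

The case $Y\ge1$ needs some notation.

* If $Y>1$, then $f$ is entire and has zeros, with finitely many in each horizontal strip (Lemma 1). Let $\tau>0$ be the least distance of a zero from $\mathbb R$, and let $z_1,\dots,z_J$ be the zeros with imaginary part $-\tau$. Let $r(z)$ be the sum of the principal parts of $s$ at these points.
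* For the NIG law put $\tau=\sqrt{2\pi}\,\delta$, $J=1$, $z_1=\mu-i\tau$ and $r(z)=\nabla z_1/(z-z_1)$, with $\nabla z_1$ understood as the gradient of the complex singularity of $f$ at $z_1$.

For the NIG law, $\alpha$ is held at $1/2$ and the remaining four parameters are estimated. Let $m\ge1$ be the highest order of a pole of $r$. It equals one for the NIG law and whenever the zeros $z_j$ are simple.

For $\operatorname{Im}z<0$ define $D_0(z)=e^{(\lambda_--\lambda_+)z/4}\,\Gamma(\tfrac12+i\sigma z)$ and
$$D(z)=D_0(z)\exp\left\{\frac i{2\pi}\int_{\mathbb R}\Big(\frac1{x-z}-\frac x{1+x^2}\Big)\log\frac{f(x)}{|D_0(x)|^2}\,dx\right\}.$$
This Szegő-type function has no zeros and satisfies $|D|^2=f$ on $\mathbb R$. Finally, set
$$R_p(x)=\sum_{j=1}^J\operatorname*{Res}_{z=z_j}\frac{r(z)D(z)e^{-iT_pz}}{x-z}.$$

**Theorem 2.** *For a CTS or NTS law with $Y>1$, and for the NIG family,*
$$\Delta_p=2\operatorname{Re}\int_{\mathbb R}R_p(x)\overline{R_p(x)}'\,dx+o\big(T_p^{2m-2}e^{-2\tau T_p}\big), \tag{4}$$
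*and*
$$\operatorname{tr}\Delta_p\asymp(\log p)^{2m-2}\,p^{-(\lambda_++\lambda_-)\tau/\pi}.$$
*If $r(z)=\varrho/(z-z_1)$, as in the NIG case, then*
$$\Delta_p=\frac{2\pi}{\tau}|D(z_1)|^2\,(2p\sin\omega)^{-2\sigma\tau}\big(\operatorname{Re}(\varrho\bar\varrho')+o(1)\big).$$

The subordinator behaves quite differently.

**Theorem 3.** *For every TSS law there are $0<c<C$ such that, for all large $p$,*
$$\exp\big(-Cp^{\alpha/(1+\alpha)}\big)\le\operatorname{tr}\Delta_p\le\exp\big(-cp^{\alpha/(1+\alpha)}\big).$$

Let $p(\varepsilon)$ be the least $p$ for which the asymptotic relative efficiency $v'I^{-1}v/v'I_p^{-1}v$ is at least $1-\varepsilon$ for all $v\neq0$. One minus the worst efficiency is the largest eigenvalue of $I^{-1}\Delta_p$, which is comparable to $\operatorname{tr}\Delta_p$. Inverting the three rates gives the answer to our question.

**Corollary 1.** *As $\varepsilon\to0$,*

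*(a) $\log p(\varepsilon)\sim\sigma^{-1}\big(\log(1/\varepsilon)/(2a)\big)^{1/Y}$ for the laws of Theorem 1;*

*(b) $p(\varepsilon)=\varepsilon^{-1/(2\sigma\tau)+o(1)}$ for the laws of Theorem 2;*

*(c) $p(\varepsilon)\asymp(\log(1/\varepsilon))^{1+1/\alpha}$ for the TSS.*

## 5 Applications

Massing (2023) simulates from three laws. For $TSS(0.5,1,1)$, the logarithm of the loss has order $-p^{1/3}$. For $CTS(1.5,1,1,1,1,0)$, the loss is $p^{-2\tau/\pi+o(1)}$. The law $NTS(0.5,0,1,1,0)$ is NIG, and within the NIG family the loss has exact order $p^{-4/\sqrt\pi}\approx p^{-2.26}$.

He also fits CTS and NTS laws to residuals from the S&P 500, the DAX and electricity prices. Five of the six fits have $Y<1$ and so fall in the slowest regime. The CTS fit for the S&P 500 has $\sigma\approx0.375$, which gives $T_8\approx1.0$, $T_{100}\approx2.0$ and $T_{10^6}\approx5.4$. Each further unit of frequency requires about fourteen times as many cumulants.

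These statements concern asymptotic variances. They limit what further cumulants can achieve in arbitrarily large samples, and do not account for finite sample bias.

## 6 Conclusions and Future Work

The efficiency of cumulant matching is governed by the regularity of the score and by the number of tails. With two exponential tails, $p$ cumulants reach only frequencies of order $\log p$. We have not determined the constant in the exponent of Theorem 3, nor treated the CTS law with $\alpha=1$. For the NTS law with $\alpha=1/2$, we have not treated $\alpha$ as unknown. Letting $p$ grow with $n$ is a further open problem.

## A Appendix: Proofs

The letters $c,C$ denote positive constants that may change from line to line and do not depend on $p$.

### A.1 Tails

The real-line version of the next estimate is familiar; see Küchler & Tappe (2013) for CTS laws with $\alpha<1$.

**Lemma 1.** *Consider a CTS or NTS law. For every $y_0>0$ there is $x_0$ such that $f$ and $\nabla f$ are analytic on $\{|\operatorname{Re}z|>x_0,\ |\operatorname{Im}z|<y_0\}$. Uniformly on this set, as $\operatorname{Re}z\to\pm\infty$,*
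$$f(z)\sim C_\pm(\pm z)^{-1-\alpha}e^{\mp\lambda_\pm z},\qquad s(z)=O(|z|^2),$$
*with $C_\pm>0$. If $Y>1$, then $f$ is entire and has zeros, finitely many in each horizontal strip.*

*Proof.* The function $M(u)=\varphi(-iu)$ is analytic off $(-\infty,-\lambda_-]\cup[\lambda_+,\infty)$. In the NTS case this follows from $\lambda-\beta u-u^2/2=(\lambda_+-u)(\lambda_-+u)/2$. Expansion (1) persists in a thin sector, so $|M(u)|\le C\exp(b\operatorname{Re}u-a|u|^Y/2)$ in thin sectors around the imaginary axis. For large $x$ we may therefore deform the inversion integral to
$$f(x)=\frac{e^{-\lambda_+x}}{2\pi i}\int_{\mathcal C}e^{-ux}M(\lambda_++u)\,du .$$
Here $\mathcal C$ consists of the rays $\arg u=\pm\vartheta$, oriented upwards, with $\vartheta$ slightly below $\pi/2$. This formula gives the analytic extension.

Near zero, $M(\lambda_++u)=\exp(h_0(u)+h_1(u)(-u)^\alpha)$, where $h_0,h_1$ are analytic and $h_1(0)/\Gamma(-\alpha)>0$. The analytic term $e^{h_0}$ contributes an exponentially small amount to the integral. Hankel's formula gives
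$$\frac1{2\pi i}\int_{\mathcal C}e^{-uz}(-u)^\alpha\,du=\frac{z^{-1-\alpha}}{\Gamma(-\alpha)},$$
and the remaining terms contribute $O(|z|^{-1-\alpha-\min(\alpha,1)})$. This proves the asymptotics of $f$.

The $\theta$-gradient of $M(\lambda_+(\theta)+u;\theta)$ is $O(e^{C|u|})$ on $\mathcal C$, locally uniformly in $\theta$. Hence $\nabla(e^{\lambda_+z}f(z))=O(1/|z|)$ and $s(z)=-z\nabla\lambda_++O(|z|^\alpha)$. Reflection gives the left tail.

If $Y>1$, then (1) shows that $f$ is entire of finite order. Without zeros it would be the exponential of a polynomial, contrary to the tail asymptotics. These asymptotics also confine the zeros in a horizontal strip to a compact set. ∎

*Proof of Proposition 1.* The estimates above, and those in A.5 for the TSS, give $|\nabla f(x;\theta)|\le Ce^{-c|x|}$ locally uniformly in $\theta$. Hence $G=\operatorname{Cov}((X,\dots,X^p)',s)$ and $I_p=\mathbb E[(\Pi_ps)(\Pi_ps)']$. Since $f$ has exponential moments, polynomials are dense in $L^2(f)$. This proves the second assertion.

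The parameter is identifiable and $I$ is positive definite (Massing 2023, proofs of Theorems 1 and 2). So $G$ has full column rank for some $p$, and for this and all larger $p$ the map $\mathbf m$ is injective on a fixed open neighbourhood $U$ of $\theta_0$. The compact sets $\{\theta\in\Theta\setminus U:\mathbf m(\theta)=\mathbf m(\theta_0)\}$ decrease in $p$. Their intersection is empty because the law is determined by its moments, so they are eventually empty. With identification and full rank established, the usual GMM theorems apply (Newey & McFadden 1994, Theorems 2.6 and 3.4). ∎

### A.2 The frequencies reached by polynomials

Theorems 1 and 2 are invariant under rescaling the data by a constant. In A.2–A.4 we therefore assume $\sigma=1$, so that $\lambda_-=2\omega$ and $\lambda_+=2\pi-2\omega$. We write $T=T_p$.

Let $\mathcal G=L^2(1/f)$, with norm $\|\cdot\|_*$, and let $\mathcal N_p=\{g\in\mathcal G:\int x^jg=0\text{ for }0\le j\le p\}$. By duality,
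$$E_p(u)=\max\Big\{\Big|\int ug\Big|:g\in\mathcal N_p,\ \|g\|_*\le1\Big\}, \tag{5}$$
and for real $u$ the maximum is attained at a real $g$.

By Lemma 1, $1/f\asymp(1+|x|)^{1+\alpha}(e^{\lambda_+x}+e^{-\lambda_-x})$. Let $S=\{\omega-\pi<\operatorname{Im}t<\omega\}$. By the Paley–Wiener theorem, $g\in\mathcal G$ if and only if $\hat g$ lies in the Hardy space $H^2(S)$ and both of its boundary functions lie in the $L^2$ Sobolev space of order $(1+\alpha)/2$. The sum of the two Sobolev norms is equivalent to $\|g\|_*$. Since the order is below 2, we obtain the following multiplier bound.

**(M)** If $g\in\mathcal G$, $\hat g_1\in H^2(S)$ and $\hat g_1=\rho\hat g$ on $\partial S$, then $\|g_1\|_*\le C\|\rho\|_{C^2(\partial S)}\|g\|_*$.

The function
$$B(t)=\frac{e^t-1}{e^t-e^{2i\omega}}$$
maps $S$ conformally onto the unit disc, with $B(0)=0$. Hence $\mathcal N_p=\{g\in\mathcal G:\hat g\in B^{p+1}H^2(S)\}$.

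Put $B_p(t)=B(T+t)^{p+1}$. We have $B(t)-1=(e^{2i\omega}-1)/(e^t-e^{2i\omega})$, and $|e^t-e^{2i\omega}|\ge c(1+e^{\operatorname{Re}t})$ on $\bar S$. Since $e^T=2p\sin\omega$, it follows that
$$|B_p-1|+|B_p'|+|B_p''|\le C\big(e^{-\operatorname{Re}t}+e^{-2\operatorname{Re}t}\big)\quad\text{on }\bar S. \tag{6}$$
It also follows that, locally uniformly in $\mathbb C$,
$$B_p(t)\to B_\infty(t):=\exp\big(-e^{-t+i(\omega-\pi/2)}\big).$$

**Lemma 2.** *(a) Fix a polynomial $Q$. For $g\in\mathcal N_p$ and real $t$,*
$$|\widehat{Qg}(t)|\le C\|g\|_*\exp(-ce^{T-|t|}).$$
*Consequently, if $\hat u\in L^1$, then*
$$E_p(Qu)\le C\int|\hat u(t)|\exp(-ce^{T-|t|})\,dt. \tag{7}$$

*(b) Let $\nu(x)=e^{-(x-b)^2}$. For $t_0\ge T$ we have $\|\Pi_p(e^{-it_0x}\nu/f)\|\le Ce^{T-t_0}$.*

*Proof.* (a) On a closed substrip of $S$,
$$1-|B(t)|^2=\frac{4e^{\operatorname{Re}t}\sin\omega\,\sin(\omega-\operatorname{Im}t)}{|e^t-e^{2i\omega}|^2}\ge ce^{-|\operatorname{Re}t|}.$$
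The quotient $\hat g/B^{p+1}$ has the same $H^2$ norm as $\hat g$, so it is bounded by $C\|g\|_*$ on the substrip. Cauchy's estimates give the first claim. Fourier inversion and (5) give (7).

(b) Define $g$ by $\hat g(t)=B(t)^{p+1}\hat\nu(t-t_0)$. By (6) and the Gaussian decay of $\hat\nu$, we have $g\in\mathcal N_p$ and $\|g-e^{-it_0x}\nu\|_*\le Ce^{T-t_0}$. Since $\Pi_p(g/f)=0$, the claim follows. ∎

For Theorem 2 we also need the behaviour at the threshold itself. Let $H^2_-$ be the Hardy space of the lower half-plane, and let $\mathcal M=\{g\in\mathcal G:\hat g\in B_\infty H^2(S)\}$.

**Lemma 3.** *(a) $\mathcal M=DH^2_-$, and $\|Dk\|_*=\|k\|_{L^2(\mathbb R)}$.*

*(b) Suppose that $g_p\in\mathcal N_p$ and $e^{iTx}g_p\to g$ weakly in $\mathcal G$, possibly along a subsequence. Then $g=Dk$ with $k\in H^2_-$, and locally uniformly for $\operatorname{Im}z<0$,*
$$e^{iTz}\int\frac{g_p(x)}{x-z}\,dx\to D(z)\int\frac{k(x)}{x-z}\,dx.$$

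*(c) For each $g\in\mathcal M$ there are $g_p\in\mathcal N_p$ with $\|e^{iTx}g_p-g\|_*\to0$.*

*Proof.* (a) The variable $\zeta=e^{-t+i(\omega-\pi/2)}$ maps $S$ onto the right half-plane. The elements of $H^2(S)$ are exactly the functions
$$\zeta^{1/2}\int_0^\infty e^{-\zeta y}\psi(y)\,dy,\qquad\psi\in L^2(0,\infty).$$
Since $B_\infty=e^{-\zeta}$, such a function lies in $B_\infty H^2(S)$ exactly when $\psi$ vanishes on $(0,1)$. Fourier inversion on the middle line of $S$ gives
$$g(x)=\frac{D_0(x)}{2\pi}\int_0^\infty y^{-1/2-ix}\psi(y)\,dy .$$
So $\hat g\in B_\infty H^2(S)$ if and only if $g/D_0\in H^2_-$.

The function $D/D_0$ is outer and bounded, because $f/|D_0|^2\asymp(1+|x|)^{-1-\alpha}$. Boundedness gives $DH^2_-\subset\mathcal M$. Conversely, if $g\in\mathcal M$, then $g/D$ is an $H^2_-$ function divided by an outer function, and its boundary values are in $L^2$. By Smirnov's theorem, $g/D\in H^2_-$.

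(b) Write $\hat g_p(T+\cdot)=B_p\Psi_p$, where $\Psi_p$ is bounded in $H^2(S)$. Weak convergence implies pointwise convergence in $S$. Hence $\hat g=B_\infty\Psi$ for a weak limit point $\Psi$ of $\Psi_p$, and $g=Dk$ by (a).

For $\operatorname{Im}z<0$ we have $(x-z)^{-1}=-i\int_0^\infty e^{it(x-z)}dt$. Thus
$$e^{iTz}\int\frac{g_p(x)}{x-z}dx=-i\int_{-T}^\infty e^{-itz}\hat g_p(T+t)\,dt\to-i\int_{\mathbb R}e^{-itz}\hat g(t)\,dt.$$
The convergence is dominated, since $|\hat g_p(T+t)|\le C\exp(-ce^{-t})$ for $t\ge-T$ by Lemma 2(a). The limit is analytic in $z$ and has boundary values $-2\pi ig$ in $L^2$. It therefore equals $-2\pi iD(z)k(z)$, and Cauchy's formula for $k$ gives the claim.

(c) Write $\hat g=B_\infty\Psi$. Define $g_\epsilon$ and $g_{\epsilon,p}$ by the transforms $e^{-\epsilon t^2}\hat g$ and $e^{-\epsilon t^2}B_p\Psi$. By (6),
$$e^{-\epsilon t^2}B_p/B_\infty\to e^{-\epsilon t^2}\quad\text{in }C^2(\partial S).$$
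So (M) gives $g_{\epsilon,p}\to g_\epsilon$ in $\mathcal G$, and $e^{-iTx}g_{\epsilon,p}\in\mathcal N_p$. As $\epsilon\to0$, the multipliers $e^{-\epsilon t^2}$ stay bounded in $C^2(\partial S)$ and tend to 1 locally in $C^2$. Hence $g_\epsilon\to g$, and a diagonal choice completes the proof. ∎

### A.3 Proof of Theorem 1

Fix $v$ as in the theorem and let a dot denote $v'\nabla$. Then $\dot\varphi=\ell\varphi$, where
$$\ell(t)=i\dot bt-(\dot A+A\dot Y\log t)t^Y+O(1),\qquad t\to+\infty.$$
So $\ell(t)$ is asymptotic to a nonzero multiple of $t$, $t^Y\log t$ or $t^Y$. We will use the concavity inequality
$$|t_1+t_2|^Y\le|t_1|^Y+Y|t_2|^Y\qquad\text{for }|t_2|\le|t_1|. \tag{8}$$

*Step 1: localization.* Fix $\kappa\in(Y,1)$. Choose a compactly supported cutoff $0\le\chi\le1$ with $|\chi^{(j)}|\le C^{j+1}j!^{1/\kappa}$ for all $j$, equal to 1 on a large interval around $b$.

By Lemma 1 and Cauchy's estimates, the $j$th derivative of $(1-\chi)v's/(1+x^2)^2$ has $L^1$ norm at most $C^{j+1}j!^{1/\kappa}$. Its Fourier transform is therefore $O(e^{-c|t|^\kappa})$. By (7),
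$$E_p((1-\chi)v's)\le Ce^{-cT^\kappa},$$
which is negligible on the scale of (2). It remains to treat $u=\chi v's=k\dot f$, where $k=\chi/f$.

*Step 2: $|\hat k(t)|\le Ce^{-a|t|^Y}$.* This is a Wiener lemma of the type of Chover et al. (1973), and we prove it by the device of Brandenburg (1975). Put
$$N(w)=\sup_t|\hat w(t)|e^{a|t|^Y},\qquad N_1(w)=\frac1{2\pi}\int|\hat w(t)|e^{aY|t|^Y}dt\le CN(w).$$
By (8), $N(w_1w_2)\le N(w_1)N_1(w_2)+N_1(w_1)N(w_2)$. So $N$ defines a Banach algebra, which contains $f$ and $\chi$.

The inequality $N(w^{2j})\le2N(w^j)N_1(w^j)$ shows that the spectral radius for $N$ is at most that for $N_1$. The latter is $\sup|w|$, because the weight in $N_1$ is submultiplicative and subexponential, so that all characters are evaluations at real points (Gelfand et al. 1964).

Take a second cutoff $\tilde\chi$ of the same kind, equal to 1 on the support of $\chi$, and set $w=\tilde\chi\,(1-f/\max f)$. Then $\sup|w|<1$. Hence $k=(\max f)^{-1}\sum_{j\ge0}\chi w^j$ converges in the norm $N$.

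*Step 3: $\hat u(t)\sim\dot\varphi(t)/f(b)$ as $t\to+\infty$.* We have
$$\hat u(t)=\frac1{2\pi}\int\dot\varphi(t-y)\hat k(y)\,dy.$$
For $y\le t/2$, inequality (8) gives $|\dot\varphi(t-y)/\dot\varphi(t)|\le C(1+|y|)e^{aY|y|^Y}$. For fixed $y$ this ratio tends to $e^{-iby}$. By Step 2 and dominated convergence, the range $y\le t/2$ contributes $\dot\varphi(t)(k(b)+o(1))$.

For $y>t/2$, inequality (8) gives $|\hat k(y)|\le Ce^{-at^Y+aY|t-y|^Y}$. This range contributes $O(e^{-at^Y})$, which is $o(|\dot\varphi(t)|)$ because $|\ell(t)|\to\infty$.

*Step 4: the frequencies above $T$.* Put $T'=T-2\log T$ and $\Lambda=T^{1-Y}$. By (7), the frequencies $|t|\le T'$ of $u$ contribute $O(e^{-cT^2})$ to $E_p(u)$. The rest of $u$ is $2\operatorname{Re}u_+$, where
$$u_+(x)=\frac1{2\pi}\int_{T'}^\infty e^{-itx}\hat u(t)\,dt=\sqrt{\frac\Lambda{2\pi}}\;\hat u(T)\,U_p\psi_p(x).$$
Here
$$U_p\psi(x)=\sqrt{\frac\Lambda{2\pi}}\,e^{-iTx}\int e^{-i\Lambda y(x-b)}\psi(y)\,dy$$
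is unitary on $L^2(\mathbb R)$, and
$$\psi_p(y)=e^{-ib\Lambda y}\,\frac{\hat u(T+\Lambda y)}{\hat u(T)}\,\mathbf 1\{T+\Lambda y>T'\}.$$

By Step 3 and (1), $\psi_p\to\psi_\infty(y):=e^{-AYy}\mathbf 1\{y>0\}$ in $L^2(\mathbb R)$. Indeed, on $y<0$ the functions $\psi_p$ are uniformly bounded and supported on a shrinking interval. On $y>0$ they are dominated by $C(1+y)e^{-a(1+y)^Y}$, since $(T+\Lambda y)^Y-T^Y\ge(1+y)^Y-1$.

We claim that for every $\psi\in L^2(0,\infty)$ and all unimodular constants $\xi_p$,
$$\|2\operatorname{Re}(\xi_pU_p\psi)\|^2\to2f(b)\int|\psi|^2,\qquad\|\Pi_pU_p\psi\|\to0. \tag{9}$$
The first limit holds because $U_p\psi$ and its conjugate have disjoint spectra, and $|U_p\psi|^2$ concentrates at $b$.

For the second, by density we may take $\psi$ with compact support in $[\epsilon,\infty)$. The function $\sqrt f-f(b)\nu/\sqrt f$ is bounded, continuous and zero at $b$. Hence $\|U_p\psi-f(b)\nu U_p\psi/f\|\to0$. Lemma 2(b) and Minkowski's inequality give
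$$\|\Pi_p(\nu U_p\psi/f)\|\le C\sqrt\Lambda\,e^{-\epsilon\Lambda}\to0,$$
which proves (9).

Since $f$ is bounded, we may replace $\psi_p$ by $\psi_\infty$. As $\int|\psi_\infty|^2=1/(2aY)$, we obtain
$$E_p(v's)^2\sim\frac{\Lambda|\dot\varphi(T)|^2}{2\pi aYf(b)}\sim\frac1{\pi f(b)}\int_T^\infty|\dot\varphi(t)|^2dt .$$
This is (2). If $\dot b\ne0$, then $|\dot\varphi(T)|^2\sim\dot b^2T^2e^{2d-2aT^Y}$. Such vectors $v$ form a nonempty open set, so polarization gives (3). ∎

### A.4 Proof of Theorem 2

Fix a real vector $v$, and write $s,r,R_p$ for $v's,v'r,v'R_p$. Put $\epsilon_p=T^{m-1}e^{-\tau T}$, and let $\|\cdot\|_2$ be the norm of $L^2(\mathbb R)$.

*Step 1: reduction to the poles.* Let $s_1(z)=s(z)-r(z)-\overline{r(\bar z)}$. If $Y>1$, then $s_1$ is analytic and $O(1+|z|^2)$ on $|\operatorname{Im}z|\le\tau$, by Lemma 1.

In the NIG case, $f(z)$ is a constant multiple of $e^{\beta z}K_1(w)/w$, where $w^2=(\beta^2+2\lambda)(z-z_1)(z-\bar z_1)$ (Barndorff-Nielsen 1997). On the same strip we have $|\arg w|\le\pi/4$, and $K_1$ has no zeros in this sector. Since $(wK_1(w))'=-wK_0(w)$,
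$$s_1(z)=\text{an affine function of }z-\frac{K_0(w)}{2wK_1(w)}\,v'\nabla(w^2).$$
So the same properties hold, apart from logarithmic singularities at $z_1$ and $\bar z_1$.

In both cases let $Q(z)=(z^2+4\tau^2)^2$. Shifting the contour to $\operatorname{Im}z=\pm\tau$ and applying the Riemann–Lebesgue lemma shows that the transform of $s_1/Q$ is $o(e^{-\tau|t|})$. By (7) and dominated convergence, $E_p(s_1)=o(e^{-\tau T})$. It therefore suffices to prove
$$E_p(2\operatorname{Re}r)=\sqrt2\,\|R_p\|_2+o(\epsilon_p). \tag{10}$$
We show that every subsequence has a further subsequence along which (10) holds.

*Step 2: the limiting functional.* For real $x$ we have $r(x)=\sum_j\operatorname{Res}_{z=z_j}r(z)/(x-z)$. Suppose that $g_p\in\mathcal N_p$ is real and $e^{iTx}g_p\to Dk$ weakly. The convergence in Lemma 3(b) extends to all derivatives in $z$. Taking residues gives
$$\int(2\operatorname{Re}r)\,g_p=2\operatorname{Re}\int kR_p+o(\epsilon_p). \tag{11}$$

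*Step 3: upper bound.* Let $g_p$ be real maximizers in (5). Pass to a subsequence along which $e^{iTx}g_p\to g=Dk$ weakly, and put $\tilde g_p=2\operatorname{Re}(e^{-iTx}g)$.

Weak convergence gives $\langle g_p,\tilde g_p\rangle_*\to2\|g\|_*^2$. The Riemann–Lebesgue lemma gives $\|\tilde g_p\|_*^2\to2\|g\|_*^2$. Since $\|g_p\|_*\le1$, the Cauchy–Schwarz inequality yields $\|k\|_2=\|g\|_*\le1/\sqrt2$. Now (11) gives the upper bound in (10).

*Step 4: lower bound.* The functions $R_p/\epsilon_p$ are bounded in a fixed finite-dimensional space of rational functions with poles at the $z_j$. Along a further subsequence they converge to some $R$, and we may assume $R\ne0$.

Take $k=\bar R/(\sqrt2\|R\|_2)$, which lies in $H^2_-$. Lemma 3(c) provides $g_p^0\in\mathcal N_p$ with $e^{iTx}g_p^0\to Dk$ in norm. Then $g_p=2\operatorname{Re}g_p^0$ belongs to $\mathcal N_p$. By the Riemann–Lebesgue lemma, $\|g_p\|_*\to1$ and $e^{iTx}g_p\to Dk$ weakly. So (5) and (11) give the lower bound in (10).

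Squaring (10) and polarizing in $v$ gives (4).

*Step 5: the order.* Return to vector notation, and let $\varrho_j$ be the coefficient of $(z-z_j)^{-m}$ in $r$. Up to $O(\epsilon_p/T)$ in $L^2$,
$$R_p(x)=\frac{(-iT)^{m-1}}{(m-1)!}\sum_j\frac{\varrho_jD(z_j)e^{-iTz_j}}{x-z_j}.$$
The functions $(x-z_j)^{-1}$ are linearly independent, $D(z_j)\ne0$, and some $\varrho_j\ne0$. Hence $\|R_p\|_2\asymp\epsilon_p$. The last formula of the theorem follows from $\int|x-z_1|^{-2}dx=\pi/\tau$. ∎

### A.5 Proof of Theorem 3

Rescale the data so that $-\delta\Gamma(-\alpha)=1$ at $\theta_0$. Then $f(y)=e^{\lambda^\alpha-\lambda y}f_\alpha(y)$, where $f_\alpha$ has Laplace transform $e^{-u^\alpha}$. The components of $s$ are linear combinations of $1$, $y$, $yf_\alpha'/f_\alpha$ and $\partial_\alpha f_\alpha/f_\alpha$.

We use two classical formulas (Kanter 1975; Zolotarev 1986). The first is
$$f_\alpha(y)=y^{-1}F(y^{-\alpha}),\qquad F(\zeta)=\sum_{j\ge1}a_j\zeta^j,\qquad a_j=\frac{(-1)^{j-1}\Gamma(1+\alpha j)\sin(\pi\alpha j)}{\pi\,j!}.$$
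The size of the coefficients gives $|F(\zeta)|+|\zeta F'(\zeta)|\le C\exp(C|\zeta|^{1/(1-\alpha)})$. The second, with $\eta=\alpha/(1-\alpha)$, is
$$f_\alpha(y)=\frac{\eta}{\pi y^{1+\eta}}\int_0^\pi Z(u)e^{-y^{-\eta}Z(u)}du,\qquad Z(u)=\Big(\frac{\sin\alpha u}{\sin u}\Big)^{\frac1{1-\alpha}}\frac{\sin(1-\alpha)u}{\sin\alpha u}.$$
The function $Z$ increases from a positive, nondegenerate minimum at $0$, and $|\partial_\alpha Z|\le CZ^2$.

By Laplace's method, as $y\to0$ in a thin sector around $(0,\infty)$,
$$f_\alpha(y)\sim Cy^{-1-\eta/2}e^{-Z(0)y^{-\eta}}.$$
In the same sector, $f_\alpha'$ and $\partial_\alpha f_\alpha$ are bounded by $|e^{-Z(0)y^{-\eta}}|$ times a power of $1/|y|$. The series controls $y\to\infty$, and $f_\alpha>0$ on $(0,\infty)$. Hence, in a possibly thinner sector, $s$ is analytic and
$$|s(y)|\le C(|y|^K+|y|^{-K}) \tag{12}$$
for some $K$. Put
$$h=p^{-(1-\alpha)/(1+\alpha)},\qquad N=p^{\alpha/(1+\alpha)},\qquad\text{so that }N=h^{-\eta}=\sqrt{ph}.$$

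*Upper bound.* Let $s$ denote one component of the score, and let $k=\lfloor\epsilon N\rfloor$. Convolve the indicator of $[3h/2,\infty)$ with $k+1$ centred uniform densities of width $h/(k+1)$. The result $\chi$ vanishes on $[0,h]$, equals 1 on $[2h,\infty)$, and satisfies $|\chi^{(j)}|\le(Ck/h)^j$ for $j\le k$.

The decay of $f$ at zero gives $\|(1-\chi)s\|\le Ce^{-cN}$. For $u=\chi s$, Cauchy's estimates and (12) give
$$|u^{(k)}(y)|\le C(Ck/y)^k(y^K+y^{-K})\,\mathbf 1\{y\ge h\}.$$

Let $u_j$ be the coefficients of $u$ in the Laguerre basis $L_j(\lambda y)$. Integrating by parts $k$ times with Rodrigues' formula and applying Bessel's inequality gives
$$\sum_{j\ge k}\frac{j!}{(j-k)!}\,u_j^2\le\int_0^\infty(y/\lambda)^k|u^{(k)}|^2\,\lambda e^{-\lambda y}dy .$$
Since $f\le Ce^{-\lambda y}$,
$$E_p(u)^2\le C\sum_{j>p}u_j^2\le Ch^{-2K}\Big(\frac{Ck^2}{ph}\Big)^k.$$
For small $\epsilon$ this is at most $Ce^{-cN}$.

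*Lower bound.* The idea is that a polynomial is single-valued around the origin, whereas the score is not. The $\delta$-score is a nonconstant affine function of $s_0(y)=\zeta F'(\zeta)/F(\zeta)$, where $\zeta=y^{-\alpha}$. Let $P=\Pi_ps_0$ and $E=E_p(s_0)$. We may assume $E\le1$.

On $[h,\infty)$ we have $f(y)\ge e^{-CN}e^{-2\lambda y}$. Since $\|P\|\le\|s_0\|$, the coefficients of $P$ in the basis $L_j(2\lambda(y-h))$ are at most $e^{CN}$. The elementary bound $|L_j(z)|\le e^{2\sqrt{j|z|}}$ then gives $|P(y)|\le e^{CN}$ for complex $|y|\le8h$.

Consider the entire function
$$V(w)=P(he^w)F(\zeta)-\zeta F'(\zeta),\qquad\zeta=h^{-\alpha}e^{-\alpha w}.$$
On the fixed rectangle $|\operatorname{Re}w|\le2$, $|\operatorname{Im}w|\le\pi/\alpha+2\pi+1$, we have $|V|\le e^{CN}$. For real $w$ we have $V=F(\zeta)(P-s_0)(he^w)$, so $\int_0^1|V|\le e^{CN}E$.

Apply the two-constants theorem to the primitive $\int_0^wV$, in the rectangle slit along $[0,1]$, and then apply Cauchy's estimate. For some $\kappa\in(0,1)$ depending only on $\alpha$, we get
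$$|V(w)|\le e^{CN}E^\kappa\qquad\text{for }\operatorname{Re}w=0,\ |\operatorname{Im}w|\le\pi/\alpha+2\pi. \tag{13}$$

Suppose that $\alpha\ne1/2$, and put $q=e^{-2\pi i\alpha}$. Since $P(he^w)$ has period $2\pi i$, it cancels in
$$V(w+2\pi i)F(\zeta)-V(w)F(q\zeta)=\zeta F'(\zeta)F(q\zeta)-q\zeta F'(q\zeta)F(\zeta)=:W(\zeta).$$
The entire function $W$ does not depend on $p$, and its coefficient of $\zeta^3$ is $a_1a_2q(1-q)\ne0$. As $w$ runs through $i[-\pi/\alpha,\pi/\alpha]$, the point $\zeta$ covers the circle $|\zeta|=h^{-\alpha}\ge1$. Cauchy's inequality and (13) give $|a_1a_2(1-q)|\le e^{CN}E^\kappa$. Hence $E\ge e^{-CN}$.

If $\alpha=1/2$, then $F(\zeta)=\zeta e^{-\zeta^2/4}/(2\sqrt\pi)$, and $V/F=P(y)-1+1/(2y)$ with $y=he^w$. The integral of this function over $|y|=h$ equals $\pi i$, and $|1/F|\le e^{CN}$ on that circle. So (13) again gives $E\ge e^{-CN}$.

Since $\operatorname{tr}\Delta_p\ge cE^2$ by Proposition 1, the proof is complete. ∎
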